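# Local Spectral Partitioning with a Negative Teleportation Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The push algorithm of Andersen, Chung and Lang approximates a personalized PageRank vector with teleportation constant $\alpha\in(0,1]$. We ask what it computes when $\alpha$ is negative, so that every push creates probability and the PageRank series diverges. We show that it approximates Dirichlet eigenvalues.

Let $C$ be an unknown connected set with volume at most $k$ and Dirichlet eigenvalue at most $\lambda<1$. Suppose we are given $k$, $\lambda$, and a starting vertex drawn from the quasi-stationary distribution of $C$. For any $\eta\in(0,1]$, with probability at least $1/2$ the algorithm finds a set with eigenvalue at most $(1+\eta)\lambda$ and volume $O(k^2/\eta)$, in time $O(k^2/(\eta\lambda))$. For any fixed $\rho>1$, it reaches eigenvalue $\rho\lambda$ after $O(k^{Q(\rho)}\log k)$ queries to the graph, where

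$$Q(\rho)=\frac{2}{1+\sqrt{1-1/\rho}}.$$

Using hyperbolic surfaces, we prove that for this distribution of the starting vertex, and for every $\rho>1$, no local algorithm has a smaller exponent.

## 1 Introduction

Spectral methods judge a vertex set $C$ by its Dirichlet eigenvalue $\lambda(C)$, the long-run rate at which a random walk leaks out of $C$. A sweep over the corresponding eigenvector gives a cut of conductance at most $\sqrt{2\lambda(C)}$ [4]. The smallest eigenvalue available at each volume is the spectral profile of the graph, which controls mixing times [9] and small-set expansion [17]. Computing the eigenvector requires knowing $C$, however, and a local algorithm knows only one of its vertices.

Local partitioning began with Spielman and Teng [18]. Andersen, Chung and Lang [1] based it on approximate PageRank vectors, computed by push operations. For a target set of volume $k$ and conductance $\phi$, their method gives conductance $O(\sqrt{\phi\log k})$, and recent work computes the required vectors much faster [5, 14]. Oveis Gharan and Trevisan [16] and Kwok and Lau [12] removed the logarithm by allowing volume $O(k^{1+a})$, obtaining conductance $O(\sqrt{\phi/a})$.

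The closest result to ours is due to Kwok, Lau and Lee [13], who build on Arora, Barak and Steurer [3]. In regular graphs, they use truncated random walks to find a vector with Rayleigh quotient $O(\lambda(C)/a)$ and support size $O(|C|^{1+a})$. This guarantee does not give a ratio tending to $1$ at any fixed polynomial volume. We also know of no earlier proof that a superlinear cost is needed to approximate $\lambda(C)$.

In this paper we run the push algorithm of [1] with a negative teleportation constant. Negative teleportation was considered by Mahoney, Orecchia and Vishnoi [15], whose vectors solve a linear system on the whole graph, with the parameter limited by the global spectral gap. We impose no such limit. The push process then need not converge, and it produces a good set when it fails to stop.

Our analysis has three parts.

- We determine, up to a factor of $2$ in the push threshold $\epsilon$, when the process stops. With $\alpha=-\lambda/(2-\lambda)$ and $\epsilon=1/(2k)$, it runs forever from a typical vertex of a set with volume $k$ and eigenvalue at most $\lambda$.

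- We show that after work $T$, the set of pushed vertices has eigenvalue at most
$$\frac{q^2}{4(q-1)}\left(\lambda+\frac{(2/\epsilon)^q}{T}\right)$$
for every $q\in(1,2]$. This holds at every moment, for any order of pushes.

- We construct graphs on which no local algorithm improves the resulting exponent of $k$.

Together these determine the exponent of the following problem. Given $k$, $\lambda$, and a vertex drawn from the quasi-stationary distribution of a connected set with volume at most $k$ and eigenvalue at most $\lambda$, find a set with eigenvalue at most $\rho\lambda$. For each fixed $\rho>1$, the worst-case number of queries needed for success probability $1/2$ has exponent exactly $Q(\rho)$. This exponent is $1+1/(4\rho)+O(\rho^{-2})$ for large $\rho$, equals $4/3$ at $\rho=4/3$, and stays below $2$ as $\rho\to1$. The sign of $\alpha$ matters: the usual algorithm, run to completion with any $\alpha\in(0,1]$, needs an unbounded exponent as $\rho\to1$.

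The lower bound concerns eigenvalues and quasi-stationary starting vertices. We claim no lower bound for approximating conductance, or for an algorithm that is handed the best vertex of $C$.

The constant $q^2/(4(q-1))$ comes from the Stroock–Varopoulos inequality [19]. It also describes the bottom of the $L^q$ spectrum of hyperbolic space [6], which is the reason for our choice of hard graphs. The quadratic support at $q=2$ has a counterpart in truncated power methods for sparse principal component analysis [20, 11], where the leading eigenvector of the whole matrix is assumed to be sparse.

## 2 Preliminaries

Graphs are finite, simple and undirected, and have no isolated vertices. We write $d(u)$ for the degree of $u$, $\mathrm{vol}(S)=\sum_{u\in S}d(u)$, and $\chi_v$ for the indicator of $v$. For functions on the vertex set $V$, let

$$\langle f,g\rangle=\sum_u d(u)f(u)g(u),\qquad |f|=\sum_u d(u)|f(u)|.$$

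Powers and quotients of functions are taken pointwise.

### 2.1 Dirichlet eigenvalues

Let $Pf(u)$ be the average of $f$ over the neighbors of $u$, and let $L=I-P$. Then

$$\langle f,Lg\rangle=\sum_{\{u,w\}\in E}(f(u)-f(w))(g(u)-g(w)).$$

The *Rayleigh quotient* of $f\ne0$ is $R(f)=\langle f,Lf\rangle/\langle f,f\rangle$. The *Dirichlet eigenvalue* $\lambda(S)$ of a nonempty set is the minimum of $R(f)$ over functions supported in $S$.

If $C$ induces a connected subgraph, the minimizer $f_C$ is unique up to scaling and can be taken positive on $C$. It satisfies $Lf_C=\lambda(C)f_C$ on $C$. The *quasi-stationary distribution* of $C$ is

$$\nu_C(u)=d(u)f_C(u)/|f_C|.$$

This is the limiting distribution of a lazy walk conditioned on not yet having left $C$.

### 2.2 Subsolutions

A *$\lambda$-subsolution* is a nonzero function $f\ge0$ with $Lf\le\lambda f$ at every vertex. The inequality is automatic wherever $f$ vanishes, so $f_C$ is a $\lambda$-subsolution for every $\lambda\ge\lambda(C)$. Define

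$$\epsilon_\lambda(v)=\max\{f(v)/|f| : f\text{ is a }\lambda\text{-subsolution}\}.$$

We use two standard comparison principles. These and all other omitted proofs are in the Appendix.

**Proposition 1.** *Let $S$ be a nonempty set.*

1. *If $\varphi\ge0$ is positive on $S$ and $L\varphi\ge\mu\varphi$ on $S$, then $\lambda(S)\ge\mu$.*
2. *Suppose $\lambda(S)>\mu$ and $(L-\mu)g\le0$ on $S$. If $g\le0$ at every neighbor of $S$ outside $S$, then $g\le0$ on $S$.*

### 2.3 Sweeps

Let $\partial S$ be the set of edges leaving $S$, and put $\Phi(S)=|\partial S|/\mathrm{vol}(S)$. This is the conductance of $S$ when $\mathrm{vol}(S)\le\mathrm{vol}(V)/2$. The *sweep sets* of $g\ge0$ are the nonempty sets $\{u:g(u)>t\}$ with $t\ge0$. We use Cheeger's inequality in the following form.

**Proposition 2.** *Every nonzero $g\ge0$ has a sweep set $S$ with $\Phi(S)\le\sqrt{2R(g)}$.*

### 2.4 Local algorithms

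A *local algorithm* initially sees only its starting vertex. A *query* asks for the degree or the $i$th neighbor of a vertex it has seen, and its output is a set of vertices it has seen. It may be randomized. Running times count arithmetic operations and accesses to vertex records at unit cost.

## 3 Pushing with a negative teleportation constant

Fix $\lambda\in(0,1)$, and set

$$\alpha=-\frac{\lambda}{2-\lambda},\qquad\text{so that}\qquad\frac{1-\alpha}{2}=\frac1{2-\lambda}.$$

In this section we determine when the push algorithm stops.

**Theorem 1.** *For this value of $\alpha$, and for any order of pushes, the push process from $v$ with threshold $\epsilon>0$ runs forever if $\epsilon\le\epsilon_\lambda(v)$. It stops if $\epsilon\ge2\epsilon_\lambda(v)$.*

The algorithm of [1] maintains an approximation $p$ and a residual $r$. Since $p$ would now be negative, we record $x=p/(\alpha d)$ in its place. The operation is otherwise unchanged.

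> $\texttt{push}_u(x,r)$:
>
> 1. Let $s=r(u)$, and add $s/d(u)$ to $x(u)$.
> 2. Set $r(u)=(1-\alpha)s/2$.
> 3. Add $(1-\alpha)s/(2d(u))$ to $r(w)$ for each neighbor $w$ of $u$.

The *push process* starts from $x=0$ and $r=\chi_v$. It repeatedly pushes any vertex with $r(u)\ge\epsilon d(u)$, and stops if there is none. Its *work* is the sum of the degrees of the pushed vertices, counted with repetition.

**Lemma 1.** *At every step of the push process,*

$$(L-\lambda)x=(2-\lambda)\,\frac{\chi_v-r}{d},\tag{1}$$

*and*

$$(2-\lambda)\,r(u)\ge\epsilon\,d(u)\quad\text{for all }u\in\mathrm{Supp}(x).\tag{2}$$

*The total residual is $1+\lambda|x|/(2-\lambda)$, the work is at most $|x|/\epsilon$, and $\mathrm{vol}(\mathrm{Supp}(x))\le(2+\lambda|x|)/\epsilon$.*

The first half of Theorem 1 follows directly. Let $f$ be a $\lambda$-subsolution with $f(v)\ge\epsilon|f|$. Since $x\ge0$,

$$\langle f,(L-\lambda)x\rangle=\langle(L-\lambda)f,x\rangle\le0.$$

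Equation (1) then gives

$$\sum_u r(u)f(u)\ \ge\ f(v)\ \ge\ \sum_u\epsilon\,d(u)f(u),$$

so some vertex can always be pushed. For $f=f_C$, this says that the probability created inside $C$ makes up for the probability that leaks out. The second half of the theorem follows from linear programming duality.

## 4 A bound on the Rayleigh quotient

We now show that a long run forces a power of $x$ to have a small Rayleigh quotient. For $q\in(1,2]$, let

$$c_q=\frac{q^2}{4(q-1)}.$$

Thus $c_2=1$. Since $1/c_q=1-(2/q-1)^2$, we have $c_q=\rho$ exactly when $q=Q(\rho)$.

**Theorem 2.** *At any step of the push process with work $T>0$, and for every $q\in(1,2]$,*

$$R(x^{q/2})\ \le\ c_q\left(\lambda+\frac{\epsilon\,(2/\epsilon)^q}{|x|}\right)\ \le\ c_q\left(\lambda+\frac{(2/\epsilon)^q}{T}\right).$$

The process does not depend on $q$, and neither do the support and sweep sets of $x^{q/2}$. A single run therefore passes through the whole tradeoff between cost and accuracy.

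We need the Stroock–Varopoulos inequality [19].

**Lemma 2.** *For $x\ge0$ and $q\in(1,2]$, we have $\langle x^{q/2},Lx^{q/2}\rangle\le c_q\langle x^{q-1},Lx\rangle$.*

The other ingredient is the laziness of the push in [1]. By (2), every pushed vertex retains some residual, and this penalizes a large support.

*Proof of Theorem 2.* Let $\theta=R(x^{q/2})/c_q-\lambda$. We may assume $\theta>0$. By Lemma 2, followed by (1) and (2),

$$\theta\sum_u d(u)x(u)^q\ \le\ \langle x^{q-1},(L-\lambda)x\rangle\ \le\ 2x(v)^{q-1}-\epsilon\sum_u d(u)x(u)^{q-1}.$$

Hence

$$\sum_u d(u)\left(\theta\,x(u)^q+\epsilon\,x(u)^{q-1}\right)\le2x(v)^{q-1}.\tag{3}$$

The term $u=v$ shows that $x(v)\le2/\theta$.

A sum of two nonnegative numbers is at least any weighted geometric mean of them. Since $q(2-q)+(q-1)^2=1$, every $y>0$ satisfies

$$\theta y^q+\epsilon y^{q-1}\ \ge\ (\theta y^q)^{2-q}(\epsilon y^{q-1})^{q-1}=\theta^{2-q}\epsilon^{q-1}y.$$

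Substituting both bounds in (3) gives $\theta^{2-q}\epsilon^{q-1}|x|\le2^q\theta^{1-q}$. This is $\theta\le\epsilon(2/\epsilon)^q/|x|$. Finally, $|x|\ge\epsilon T$ by Lemma 1. □

## 5 Local partitioning using negative teleportation

We obtain an algorithm by interrupting the process once $x$ is large enough.

> $\texttt{Negative-Nibble}(v,\lambda,k,B)$:
>
> Input: a vertex $v$, a constant $\lambda\in(0,1)$, a volume $k\ge1$, and a budget $B\ge4k$.
>
> 1. Let $\alpha=-\lambda/(2-\lambda)$ and $\epsilon=1/(2k)$.
> 2. Run the push process from $v$.
> 3. As soon as $|x|\ge\epsilon B/\lambda$, return $x$ and $U=\mathrm{Supp}(x)$. If the process stops earlier, return nothing.

**Theorem 3.** *Let $q\in(1,2]$, $\eta\in(0,1]$ and $B=(4k)^q/\eta$. Then `Negative-Nibble` makes $O(k^q/\eta)$ queries and runs in time $O(k^q/(\eta\lambda))$. Any output satisfies*

$$\mathrm{vol}(U)\le64k^q/\eta,\qquad\lambda(U)\le R(x^{q/2})\le(1+\eta)\,c_q\,\lambda.$$

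*There is an output whenever $\epsilon_\lambda(v)\ge1/(2k)$.*

The next lemma shows that many starting vertices meet the last condition.

**Lemma 3.** *Let $C$ be a nonempty set with $\mathrm{vol}(C)\le k$, and call $v\in C$ good if $\epsilon_\lambda(v)\ge1/(2k)$.*

1. *If $C$ is connected and $\lambda(C)\le\lambda$, the good vertices have probability at least $1/2$ under $\nu_C$.*
2. *If $\Phi(C)\le\lambda/4$, the good vertices have volume at least $\mathrm{vol}(C)/2$.*

Combining the first part with Theorem 3 gives our main upper bound.

**Theorem 4.** *Let $C$ be connected, with $\mathrm{vol}(C)\le k$ and $\lambda(C)\le\lambda<1$, where $k\ge3$. Draw $v$ from $\nu_C$. With a suitable budget, `Negative-Nibble` achieves each of the following with probability at least $1/2$.*

1. *For any $\eta\in(0,1]$, it finds $U$ with $\lambda(U)\le(1+\eta)\lambda$ and $\mathrm{vol}(U)\le64k^2/\eta$, in time $O(k^2/(\eta\lambda))$.*
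2. *For any fixed $\rho>1$, it finds $U$ with $\lambda(U)\le\rho\lambda$. The volume of $U$ and the number of queries are $O(k^{Q(\rho)}\log k)$, and the time is $O(k^{Q(\rho)}\log k/\lambda)$.*

By Proposition 2, a sweep in the first case finds a set with $\Phi(S)\le\sqrt{2(1+\eta)\lambda}$. For $\lambda=\lambda(C)$ and $\eta\to0$, this is the bound that Proposition 2 gives for the unknown eigenvector $f_C$ itself.

Trying every starting vertex gives a bicriteria approximation of the spectral profile, with ratio $1+\eta$ and volume $O(k^2/\eta)$. This is informative when that volume is below $\mathrm{vol}(V)$. By comparison, the semidefinite algorithm of [17] keeps the volume $O(k)$ and loses a logarithmic factor in the eigenvalue.

The second part of Lemma 3 gives a statement in the setting of [1].

**Theorem 5.** *Suppose $\mathrm{vol}(C)\le k$ and $\Phi(C)\le\phi$, where $0<\phi<1/4$, and let $a\in(0,1]$. For starting vertices making up at least half the volume of $C$, `Negative-Nibble` followed by a sweep finds a set $S$ with*

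$$\Phi(S)\le4\sqrt{\phi/a},\qquad\mathrm{vol}(S)\le64k^{1+a},$$

*in deterministic time $O(k^{1+a}(1/\phi+\log k))$.*

The order of this approximation is already known [12, 16], and the randomized evolving set algorithm [2] has a better dependence on $\phi$ in its running time. Theorem 5 shows that the approximation can be obtained from a single push vector.

For positive $\alpha$, the analogue of the first part of Theorem 4 fails for every polynomial.

**Theorem 6.** *For every $M$ there is a $\rho>1$, and there are graphs containing connected sets $C$ of arbitrarily large volume $k$, with the following property. Run the push process to completion from any $v\in C$, with any $\alpha\in(0,1]$ and any $\epsilon>0$. If $U=\mathrm{Supp}(x)$ is nonempty and $\lambda(U)\le\rho\lambda(C)$, then $\mathrm{vol}(U)\ge k^M$.*

## 6 A matching lower bound

In this section we show that the exponent in Theorem 4 is optimal among all local algorithms.

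**Theorem 7.** *Let $\rho>1$ and $\delta\in(0,1)$. There are constants $\lambda\in(0,1)$ and $\Delta$, and arbitrarily large $k$, for which the following holds. For every local algorithm making at most $k^{Q(\rho)-\delta}$ queries, there is a graph of maximum degree at most $\Delta$ and a connected set $C$ such that*

1. *$\mathrm{vol}(C)\le k$ and $\lambda(C)\le\lambda$;*
2. *from a starting vertex drawn from $\nu_C$, the algorithm outputs a set with eigenvalue at most $\rho\lambda$ with probability at most $\delta$.*

We hide a small clique in a graph that approximates the hyperbolic plane. At distance $t$ from the clique, the eigenfunction has size about $e^{-t/Q(\rho)}$. We let $C$ branch slightly faster than this decay, so that $\nu_C$ lies mostly far from the clique. A set of volume about $e^{t/Q(\rho)}$ then forces the algorithm to search a disc of area about $e^t$.

### 6.1 Constants

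Write $Q=Q(\rho)$. The function $\gamma(1-\gamma)$ is decreasing on $[1/2,1]$ and equals $1/(4\rho)$ at $\gamma=1/Q$. Choose $1/Q<\gamma_1<\gamma_2<\gamma_3<\kappa<1$ with

$$\kappa(Q-\delta)(\kappa-\gamma_1)<\kappa-\gamma_3.\tag{4}$$

To do this, first take $\kappa$ with $\kappa(Q-\delta)<1$, then any $\gamma_1$, and then $\gamma_3$ close to $\gamma_1$. Next choose $\mu$ and $t_0\ge2$ with

$$\gamma_2\coth t_0-\gamma_2^2<\mu<\gamma_1(1-\gamma_1)<\frac1{4\rho}.\tag{5}$$

The remaining parameters are a small $\tau>0$, a large $\ell$ for which $A=e^{\kappa\ell}$ is an integer, and an integer $n\to\infty$. They are chosen in that order.

### 6.2 The graph

Fix a closed connected surface $X_0$ of curvature $-1$. We use two known facts. The surface can be partitioned into finitely many cells of equal area and arbitrarily small diameter [8]. It also has finite covers of arbitrarily large injectivity radius, because its fundamental group is residually finite [10].

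Take cells of diameter at most $\tau^3$, mark one point in each, and lift the cells and points to a finite cover $X$. Let $H$ be the graph on the marked points of $X$ in which distinct points are adjacent when their distance is at most $\tau$. We choose the cover last, with injectivity radius so large that each geometric argument below takes place in an isometric copy of a hyperbolic disc.

**Lemma 4.** *The degrees in $H$ are $\Omega(\tau^{-4})$, and are bounded above independently of the cover. Let $t$ denote distance from a point of $X$, and let $\gamma\in[1/2,1]$. At vertices where $t\ge2$ and $t+1$ is below the injectivity radius,*

$$L_He^{-\gamma t}=\frac{\tau^2}{8}\left(\gamma\coth t-\gamma^2+O(\tau)\right)e^{-\gamma t}.$$

*The implied constants are absolute.*

Let $h=\lceil(\tau^2\mu/8)^{-1/2}\rceil$, and set

$$\lambda=\frac1{h(h-1)},\qquad\lambda_0=\frac{1-\tau}{h^2}.$$

Both equal $\frac{\tau^2}8(\mu+O(\tau))$. For small $\tau$, Lemma 4 and (5) give the following at vertices with $t>t_0$ in the range of the lemma:

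$$L_He^{-t/2}>\rho\lambda\,e^{-t/2},\qquad L_He^{-\gamma_1t}\ge\lambda\,e^{-\gamma_1t},\qquad L_He^{-\gamma_2t}\le\lambda_0\,e^{-\gamma_2t}.\tag{6}$$

The degree bound also lets us assume that

$$(\rho-1)\lambda\,d_H(u)\ge2/\tau\quad\text{for every }u.\tag{7}$$

For a vertex $o$ of $H$, form $G_o$ by adding a clique $K$ on $h$ new vertices and joining one of them, $o'$, to $o$. The degrees of $G_o$ are bounded by a constant $\Delta$.

### 6.3 The target set

Use polar coordinates about $o$, and fix an angle $\omega$. The only *node* of generation $0$ is $o$. For $1\le j\le n$, the nodes of generation $j$ are the $A^j$ points with radius $j\ell$ and angle

$$\omega+\sum_{i=1}^ja_ie^{-i\ell},\qquad a_i\in\{0,\dots,A-1\}.$$

The parent of a node is obtained by dropping its last digit. The *disc* of a node is the set of vertices of $H$ within distance $2\ell$ of it. Let $C=C_{o,\omega}$ be the union of $K$ and all these discs. The graph $G_o$ does not depend on $\omega$.

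From now on, implied constants may depend on the constants already chosen, including $\tau$ and $\ell$. They do not depend on $n$, $o$, $\omega$ or the cover. Each disc has volume $O(1)$, so we can fix $k=\Theta(e^{\kappa n\ell})$ with $\mathrm{vol}(C)\le k$ for all $o$ and $\omega$.

**Lemma 5.** *Every nonempty set of at most $k^2+1$ vertices of $H$ has eigenvalue greater than $\rho\lambda$ in $H$. In $G_o$, the set $C$ is connected and $\lambda_0\le\lambda(C)\le\lambda$.*

**Lemma 6.** *If $u$ lies in a disc of generation $j$, then*

$$\nu_C(u)=O\!\left(e^{-\gamma_1j\ell-(\kappa-\gamma_3)n\ell}\right).$$

*The bound with $j=0$ also holds for $u\in K$.*

By Lemma 5, an algorithm that starts in $H$ must find $o$. Lemma 6 shows that, for random $o$ and $\omega$, the starting vertex leaves too many possibilities for $o$. The Appendix completes the calculation.

## References

[1] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *FOCS*, 2006.

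[2] R. Andersen, S. Oveis Gharan, Y. Peres, and L. Trevisan. Almost optimal local graph clustering using evolving sets. *J. ACM*, 63, 2016.

[3] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

[4] F. Chung. Random walks and local cuts in graphs. *Linear Algebra Appl.*, 423, 2007.

[5] G. Cui, Z. Wei, and M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

[6] E. B. Davies, B. Simon, and M. Taylor. $L^p$ spectral theory of Kleinian groups. *J. Funct. Anal.*, 78, 1988.

[7] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 12, 1963.

[8] G. Gigante and P. Leopardi. Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces. *Discrete Comput. Geom.*, 57, 2017.

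[9] S. Goel, R. Montenegro, and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.*, 11, 2006.

[10] J. Hempel. Residual finiteness of surface groups. *Proc. Amer. Math. Soc.*, 32, 1972.

[11] S. Kumar, P. Sarkar, K. Tian, and P. Zhang. Combinatorial sparse PCA beyond the spiked identity model. Preprint, 2026.

[12] T. C. Kwok and L. C. Lau. Finding small sparse cuts by random walk. In *APPROX-RANDOM*, 2012.

[13] T. C. Kwok, L. C. Lau, and Y. T. Lee. Improved Cheeger's inequality and analysis of local graph partitioning using vertex expansion and expansion profile. arXiv:1504.00686, 2015.

[14] R.-H. Li, Q. Xu, Y. Yang, and J. Zhou. Nearly optimal personalized PageRank computation. arXiv:2610.06959, 2026.

[15] M. W. Mahoney, L. Orecchia, and N. K. Vishnoi. A local spectral method for graphs: With applications to improving graph partitions and exploring data graphs locally. *J. Mach. Learn. Res.*, 13, 2012.

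[16] S. Oveis Gharan and L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. In *FOCS*, 2012.

[17] P. Raghavendra, D. Steurer, and P. Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. In *STOC*, 2010.

[18] D. A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In *STOC*, 2004.

[19] N. Th. Varopoulos. Hardy–Littlewood theory for semigroups. *J. Funct. Anal.*, 63, 1985.

[20] X.-T. Yuan and T. Zhang. Truncated power method for sparse eigenvalue problems. *J. Mach. Learn. Res.*, 14, 2013.

## 7 Appendix

**Proof of Proposition 1.** Let $f\ge0$ be a minimizer for $\lambda(S)$. It is a $\lambda(S)$-subsolution supported in $S$, so

$$\lambda(S)\langle f,\varphi\rangle\ge\langle Lf,\varphi\rangle=\langle f,L\varphi\rangle\ge\mu\langle f,\varphi\rangle.$$

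Since $\langle f,\varphi\rangle>0$, the first part follows.

For the second, let $g_+$ equal $\max(g,0)$ on $S$ and $0$ elsewhere. Wherever $g_+>0$, we have $Lg_+\le Lg\le\mu g_+$. If $g_+\ne0$, this gives $R(g_+)\le\mu<\lambda(S)$, a contradiction. □

**Proof of Proposition 2.** Let $S_t=\{u:g(u)^2>t\}$. Then $\int_0^\infty\mathrm{vol}(S_t)\,dt=\langle g,g\rangle$. By Cauchy–Schwarz,

$$\int_0^\infty|\partial S_t|\,dt=\sum_{\{u,w\}\in E}|g(u)^2-g(w)^2|\le\sqrt{2\langle g,Lg\rangle\langle g,g\rangle}.$$

For some nonempty $S_t$, the value $\Phi(S_t)$ is at most the ratio of these integrals. □

**Proof of Lemma 1.** Equation (1) holds initially. Suppose a push increases $x(u)$ by $y=r(u)/d(u)$. Both sides of (1) increase by $(1-\lambda)y$ at $u$, and both decrease by $y/d(w)$ at each neighbor $w$. Thus (1) is preserved.

A push at $u$ leaves $r(u)\ge\epsilon d(u)/(2-\lambda)$, and pushes elsewhere cannot decrease $r(u)$. This proves (2).

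Pairing (1) with the constant function $1$ gives

$$(2-\lambda)\sum_ur(u)=2-\lambda+\lambda|x|.$$

This is the formula for the total residual, and with (2) it gives the volume bound. Each push at $u$ increases $|x|$ by at least $\epsilon d(u)$, which bounds the work. □

**Proof of Theorem 1.** The first half was proved in Section 3. For the second, $\epsilon_\lambda(v)$ is the value of the linear program that maximizes $f(v)$ subject to $f\ge0$, $\langle f,1\rangle\le1$ and $(L-\lambda)f\le0$. By duality there is a function $z\ge0$ with

$$(L-\lambda)z\ge\chi_v/d-\epsilon_\lambda(v).$$

Suppose $\epsilon\ge2\epsilon_\lambda(v)$. We claim that $g=(2-\lambda)z-x$ remains nonnegative. A push at $u$ changes only $g(u)$. After the push, (1) and (2) give

$$(L-\lambda)g(u)\ge\epsilon-(2-\lambda)\epsilon_\lambda(v)\ge0.$$

Thus $(1-\lambda)g(u)\ge Pg(u)\ge0$, which proves the claim. It follows that $|x|$ is bounded, and hence so is the work. □

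**Proof of Lemma 2.** For $y\ge y'\ge0$, Cauchy–Schwarz gives

$$\left(y^{q/2}-y'^{\,q/2}\right)^2=\frac{q^2}4\left(\int_{y'}^yt^{q/2-1}dt\right)^2\le c_q\,(y-y')\left(y^{q-1}-y'^{\,q-1}\right).$$

Sum this inequality over the edges. □

**Proof of Theorem 3.** Let $Y=\epsilon B/\lambda$, which is at least $2$. Before each push we have $|x|<Y$, so the total residual is less than $1+Y$. The push increases $|x|$ by at most that amount. Hence $|x|\le3Y$ throughout.

By Lemma 1, the work is at most $3B/\lambda$ and

$$\mathrm{vol}(\mathrm{Supp}(x))\le2/\epsilon+3B\le4B\le64k^q/\eta.$$

With a queue of eligible vertices, the time is proportional to the work. The algorithm reads only the adjacency lists of $\mathrm{Supp}(x)$ and the degrees of the vertices it sees, which takes $O(B)$ queries.

At an output we have $|x|\ge Y$, so

$$\epsilon(2/\epsilon)^q/|x|\le\lambda(4k)^q/B=\eta\lambda.$$

Theorem 2 now bounds $R(x^{q/2})$. If $\epsilon_\lambda(v)\ge\epsilon$, the process cannot stop, by Theorem 1, so $|x|$ reaches $Y$. □

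**Proof of Lemma 3.** In the first case, $\epsilon_\lambda(v)\ge f_C(v)/|f_C|=\nu_C(v)/d(v)$. Each vertex that is not good therefore has $\nu_C(v)<d(v)/(2k)$, and these probabilities sum to at most $1/2$.

In the second case, let $f$ minimize $\langle f,(L-\lambda)f\rangle$ subject to $0\le f\le1_C$. Comparison with $1_C$ gives

$$-\lambda\langle f,f\rangle\le\langle f,(L-\lambda)f\rangle\le|\partial C|-\lambda\,\mathrm{vol}(C)\le-\tfrac34\lambda\,\mathrm{vol}(C).$$

Thus $\langle f,f\rangle\ge\frac34\mathrm{vol}(C)$. Since $f\le1$, the set where $f\ge1/2$ has volume at least $\mathrm{vol}(C)/2$.

Wherever $f(u)>0$, decreasing $f(u)$ is feasible, so minimality gives $(L-\lambda)f(u)\le0$. Hence $f$ is a $\lambda$-subsolution. As $|f|\le k$, every vertex with $f(v)\ge1/2$ is good. □

**Proof of Theorem 4.** By Lemma 3, $v$ is good with probability at least $1/2$. The first part is Theorem 3 with $q=2$.

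For the second, take

$$\eta=\frac{\rho-1}{2\rho\ln k},\qquad q=Q\!\left(\frac\rho{1+\eta}\right),$$

so that $(1+\eta)c_q=\rho$. The argument of $Q$ lies in $[(\rho+1)/2,\rho]$, where $Q$ has bounded derivative. Thus $q=Q(\rho)+O(1/\ln k)$, and $k^q/\eta=O(k^{Q(\rho)}\log k)$. □

**Proof of Theorem 5.** Apply Lemma 3 and Theorem 3 with $\lambda=4\phi$, $q=1+a$ and $\eta=1$. Since $c_q\le1/a$, we obtain $R(x^{q/2})\le8\phi/a$. Proposition 2 supplies the set $S$, and the sweep takes time $O(B\log B)$. □

**Proof of Theorem 6.** We may assume $M\ge1$. Fix an integer $s>4M$. For every $g$ there is a connected cubic graph with girth at least $g$ and $O(2^g)$ vertices [7]. Replace each of its edges by a path of length $s$, and call the result $J$.

An induced tree in $J$ containing $b$ vertices of $J$-degree three has $b+2$ boundary edges and volume $O(s(b+1))$. By Proposition 2, there is a constant $\xi=\xi(s)\in(0,1)$ such that every set inducing a forest has eigenvalue at least $\xi$ in $J$.

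Let $D=\lceil64/\xi^2\rceil$ and $N=\lfloor sg/2\rfloor-2$. Join each vertex $u$ of $J$ to the roots of $d_J(u)$ new complete $D$-ary trees of depth $N+2$, and let $C=V(J)$. Half the edges at each vertex of $C$ leave $C$, so $\lambda(C)=1/2$. Also $k=\mathrm{vol}(C)=O(2^g)$, and $k\to\infty$ with $g$. For $v\in C$, the ball of radius $N+1$ about $v$ induces a tree, and all its vertices have degree at least $4$ in the whole graph.

Let $f$ be supported within distance $N$ of $v$. For each new edge, with parent $u$ and child $w$, use

$$2f(u)f(w)\le f(u)^2/\sqrt D+\sqrt D\,f(w)^2.$$

Together with the bound for forests in $J$, this gives

$$\langle f,Pf\rangle\le\left(\frac{1-\xi}2+\frac2{\sqrt D}\right)\langle f,f\rangle.$$

Hence $R(f)\ge1/2+\xi/4$. Take $\rho=1+\xi/4$. If $\lambda(U)\le\rho\lambda(C)$, the process must push a vertex at distance $N$ from $v$. In particular $\alpha<1$.

Put $\theta=(1-\alpha)/(1+\alpha)\in(0,1)$. The push operation preserves the identity

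$$x-\theta Px=\frac2{1+\alpha}\cdot\frac{\chi_v-r}d.\tag{8}$$

Let $\varphi(u)=(\theta/2)^{\mathrm{dist}(u,v)}$. On the ball of radius $N$ we have $\varphi-\theta P\varphi\ge2\chi_v/d$. Indeed, the left side is at least $1/2$ at $v$, and $\theta P\varphi\le\frac78\varphi$ elsewhere in the ball.

Just after the first push at distance $N$, the function $x$ vanishes outside this ball. By (8), $x-\varphi\le\theta P(x-\varphi)$ inside it, so $x-\varphi$ cannot have a positive maximum. The vertex just pushed has $x\ge\epsilon$, and therefore $\epsilon\le(\theta/2)^N$.

When the process stops, (8) gives $x\ge\theta Px-2\epsilon$. Also $x(v)\ge1/d(v)\ge1/6$. By induction, a vertex at distance $j\le N$ from $v$, in a tree attached to $v$, has

$$x\ge\frac16\left(\frac\theta{D+1}\right)^j-4\epsilon.$$

This is positive for the largest $j$ with $(D+1)^j<2^N/24$. Consequently

$$\mathrm{vol}(U)\ge D^j\ge(D+1)^{j/2}=\Omega(2^{sg/4}),$$

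which exceeds $k^M$ for large $g$. □

**Proof of Lemma 4.** The cells of $u$ and its neighbors cover the hyperbolic disc of radius $\tau-\tau^3$ about $u$, and lie within the disc of radius $\tau+\tau^3$. The common area of the cells is $O(\tau^6)$ and does not depend on the cover. This gives both degree bounds.

Let $\varphi=e^{-\gamma t}$. In normal coordinates at $u$, its derivatives of order at most three are $O(\varphi(u))$ within distance $2\tau$ of $u$. The union of the neighbors' cells differs from the disc of radius $\tau$ in an $O(\tau^2)$ fraction of its area. On both regions $\varphi-\varphi(u)=O(\tau)\varphi(u)$, and on each cell $\varphi$ varies by $O(\tau^3)\varphi(u)$. Hence $P_H\varphi(u)$ is within $O(\tau^3)\varphi(u)$ of the mean of $\varphi$ over that disc.

By Taylor's theorem and rotational symmetry, this mean is

$$\varphi(u)+\frac{\tau^2}8\nabla^2\varphi(u)+O(\tau^3)\varphi(u),$$

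where $\nabla^2$ is the Laplace–Beltrami operator. On radial functions it acts as $\partial_t^2+\coth t\,\partial_t$, so $\nabla^2\varphi=(\gamma^2-\gamma\coth t)\varphi$. □

**Proof of Lemma 5.** The eigenvalue of a set is the minimum over its components, so it suffices to consider a connected set $S$ with at most $k^2+1$ vertices. Its diameter in $X$ is at most $k^2$. Measure $t$ from a point at distance $k^2+t_0+1$ from one of its vertices. Then (6) holds throughout $S$, and Proposition 1 with $\varphi=e^{-t/2}$ gives $\lambda_H(S)>\rho\lambda$.

For connectivity, fix a point $z$. Any vertex at distance more than $\tau/2$ from $z$ has a neighbor at least $\tau/4$ closer: move $\tau/2$ toward $z$ and take the marked point of the cell reached. The vertices within $\tau/2$ of $z$ are mutually adjacent. Thus each disc is connected, with graph diameter $O(1)$.

The distance between a node of generation $j$ and its parent is at least $\ell$. It is at most

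$$\ell+Ae^{-j\ell}\sinh((j-1)\ell)\le\ell+\tfrac12.\tag{9}$$

Their discs therefore share a vertex, and $C$ is connected.

The indicator of $K$ gives $\lambda(C)\le1/\mathrm{vol}(K)\le\lambda$. For the lower bound, first let $\varphi$ equal $h/(h+1)$ at $o'$, $1$ on the rest of $K$, and $0$ elsewhere. Then $L\varphi/\varphi$ is $1/h^2$ at $o'$ and $1/(h^2-1)$ on the rest of $K$. Hence $\lambda(K)\ge1/h^2$.

Now let $f$ be supported in $C$. On the edge joining $K$ to $H$, use

$$(f(o')-f(o))^2\ge(1-\tau)f(o')^2-f(o)^2/\tau.$$

The eigenvalue bounds for $K$ and for $C\setminus K$ then give

$$\langle f,Lf\rangle\ge\lambda_0\sum_{u\in K}d(u)f(u)^2+\rho\lambda\sum_{u\notin K}d_H(u)f(u)^2-\frac{f(o)^2}\tau.$$

By (7), the last two terms together are at least $\lambda\sum_{u\notin K}d(u)f(u)^2$, where $d$ is the degree in $G_o$. Thus $R(f)\ge\lambda_0$. □

**Proof of Lemma 6.** Write $f=f_C$ and $\lambda_C=\lambda(C)$. For a node $z$, let $F(z)$ be the minimum of $f$ over the vertices of $H$ within distance $t_0$ of $z$. Scale $f$ so that $F(o)=1$.

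The restriction of $f$ to $H$ satisfies $(L_H-\lambda_C)f=0$ on $C\setminus(K\cup\{o\})$. Lemma 5 gives $\langle f,(L_H-\lambda_C)f\rangle_H>0$, and only $o$ contributes to this inner product. Therefore

$$(L_H-\lambda_C)f\ge0\quad\text{on }C\setminus K.\tag{10}$$

*An upper bound on $f$.* The eigenvalue equation gives $f(w)\le\Delta f(u)$ whenever $u\in C$ and $w$ is adjacent to $u$. So $f=O(1)$ on $K$ and on the disc of $o$.

Let $t$ be distance from $o$. Choose $b=O(1)$ so that $f\le be^{-\gamma_1t}$ wherever $t\le t_0$. By (6), the second part of Proposition 1 applies in $H$ to $f-be^{-\gamma_1t}$ on the set $\{u\in C\setminus K:t(u)>t_0\}$. Hence $f\le be^{-\gamma_1t}$ on $C\setminus K$. In particular,

$$f(u)=O(e^{-\gamma_1j\ell})\quad\text{on discs of generation }j.\tag{11}$$

*A lower bound on $|f|$.* Now let $t$ be distance from any node $z$, and put

$$\varphi=e^{-\gamma_2t}-e^{-(2\gamma_2-1)\ell}e^{-t/2}=e^{-\gamma_2t}\left(1-e^{-(\gamma_2-1/2)(2\ell-t)}\right).$$

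Then $\varphi\le1$ everywhere, and $\varphi\le0$ for $t\ge2\ell$. By (6) and Lemma 5, $(L_H-\lambda_C)\varphi\le0$ on the annulus $t_0<t\le2\ell$. Using (10), apply Proposition 1 to $F(z)\varphi-f$. This gives $f\ge F(z)\varphi$ on the annulus.

Let $z'$ be a child of $z$. By (9), the vertices within $t_0$ of $z'$ satisfy $\ell-t_0\le t\le\ell+t_0+1$. Since $1/2<\gamma_2<\gamma_3$, for large $\ell$ these vertices lie in the annulus and have $\varphi\ge e^{-\gamma_3\ell}$. Thus $F(z')\ge e^{-\gamma_3\ell}F(z)$, and every node of generation $n$ has $F\ge e^{-\gamma_3n\ell}$.

Because $A\le e^\ell$, the angles of two nodes of generation $n$ differ by an amount between $e^{-n\ell}$ and $1$. Two points at radius $t$ with angle $\beta\in[0,\pi]$ between them are at a distance $\sigma$ given by

$$\sinh(\sigma/2)=\sinh t\,\sin(\beta/2).\tag{12}$$

For large $\ell$, these nodes are therefore at distance at least $1/4$ from one another, and lie in distinct cells. Summing over the marked points of those cells gives

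$$|f|\ge A^ne^{-\gamma_3n\ell}=e^{(\kappa-\gamma_3)n\ell}.$$

The lemma follows from this bound, (11), and the bound $f=O(1)$ on $K$. □

**Proof of Theorem 7.** Let the algorithm make at most $T\le k^{Q-\delta}$ queries. Choose $o$ uniformly from $V(H)$ and, independently, $\omega$ uniformly from $[0,2\pi)$. Run the algorithm on $G_o$ from a vertex drawn from $\nu_C$, where $C=C_{o,\omega}$.

For $u\in V(H)$, let $Z_u$ be the random set of vertices that the algorithm sees when run on $H$ from $u$. It has at most $T+1$ elements, and it does not depend on $o$ or $\omega$. Use the same random bits for the runs on $H$ and on $G_o$. If $o\notin Z_u$, the two runs agree and the output avoids $K\cup\{o\}$. Its eigenvalue is then the same in both graphs, and exceeds $\rho\lambda$ by Lemma 5. So success from $u$ requires $o\in Z_u$.

Let $E_j$ be the event that the starting vertex lies in a disc of generation $j$ and the algorithm succeeds. Put

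$$w_j=e^{(\kappa-\gamma_1)j\ell-(\kappa-\gamma_3)n\ell}.$$

The discs of generation $j$ contain $O(A^j)$ vertices, so Lemma 6 gives $\Pr[E_j]=O(w_j)$. Likewise, the starting vertex lies in $K$ with probability $O(w_0)$.

We obtain a second bound by averaging over $\omega$. Fix $o$ and $u$. For $j\ge1$, each node of generation $j$ is uniformly distributed on the circle of radius $j\ell$ about $o$. Any two points of this circle within $2\ell$ of $u$ are within $4\ell$ of each other. By (12), such points occupy an $O(e^{-j\ell})$ fraction of the circle.

Hence $u$ lies in a disc of generation $j$ with probability $O(A^je^{-j\ell})$, a bound that is trivial for $j=0$. By Lemma 6,

$$\mathbb E_\omega\big[\nu_C(u)\,\mathbf 1\{u\text{ lies in a disc of generation }j\}\big]=O(w_je^{-j\ell}).$$

Averaging over $o$ now gives

$$\Pr[E_j]\le\frac{O(w_je^{-j\ell})}{|V(H)|}\sum_u\sum_o\Pr[o\in Z_u]=O\big(w_je^{-j\ell}(T+1)\big).$$

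Use the first bound when $e^{j\ell}\le T+1$, and the second otherwise. Since $0<\kappa-\gamma_1<1$, both sums are geometric, and

$$\Pr[\text{success}]=O\left((T+1)^{\kappa-\gamma_1}e^{-(\kappa-\gamma_3)n\ell}\right).$$

We have $T+1=O(e^{\kappa(Q-\delta)n\ell})$, so by (4) this probability tends to $0$ as $n\to\infty$, uniformly over algorithms. For large $n$, some choice of $o$ and $\omega$ therefore gives success probability at most $\delta$. By Lemma 5 and the choice of $k$, the graph $G_o$ and the set $C_{o,\omega}$ have the required properties. □
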